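# A Quadratic Cut Condition for the Communication Needed to Solve Block Sparse Linear Equations over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much a network of agents must communicate to solve $Ax=b$ when the block rows are private and the topology is known. The sparsity graph of $A$ is any connected graph of bounded degree with $n$ vertices and $d$ unknowns per vertex. The communication network is arbitrary. We introduce a cut condition in which each cut of the sparsity graph is charged the square of its size. If link budgets satisfy the condition, a randomized elimination algorithm finds an exact least-squares solution, and its expected traffic on each link exceeds the budget by at most a polylogarithmic factor. Conversely, for $d\ge2$, every exact algorithm with smooth real messages satisfies the condition up to a factor $n^{2/(d-1)}\operatorname{polylog} n$. For $d\ge\log n$, elimination is therefore within a polylogarithmic factor of every such algorithm, in expectation, on all links simultaneously. Similar lower bounds hold for semialgebraic algorithms that only reduce the residual of every nonsingular system by a fixed factor, and, with blocks of polylogarithmic size, for randomized algorithms that exchange bits to solve systems over a prime field.

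*Keywords:* distributed method, multi-agent system, linear equations, communication complexity, nested dissection

## 1. INTRODUCTION

In power grids and other networked systems, the equations $Ax=b$ are sparse, and their coefficients are measured at different locations. The cost of solving them is often dominated by communication. A designer thus needs to know which link capacities are enough, and which algorithm uses them best.

The algorithm in [2] exchanges estimates of the whole vector $x$, and the one in [3] shortens the messages when $A$ is sparse. Wang, Gao, Yu, Ren, Lian and Wu [1] consider matrices with the sparsity of a graph Laplacian. Their gradient and approximated Newton algorithms need only two and four blocks per link in each iteration. However, the number of iterations depends on $A$ and has no uniform bound, so the cost of an iteration does not determine the cost of a solution. Ref. [1] also points to exact least squares, and to communication networks that differ from the physical one.

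Lower bounds are known in several special settings. For two parties with smooth real messages, Abelson [4] bounds the communication by the rank of a mixed Hessian of the output. For an entry of the inverse of a sum of two dense $k\times k$ matrices, this gives only $\Omega(k)$. Luo and Tsitsiklis [5] obtain $\Omega(k^2)$ for a restricted class of protocols. Quadratic bounds on bits for dense matrices over finite fields are given in [6, 7]. The bounds in [8] cover sparse factorizations, but only for algorithms that perform the conventional arithmetic operations. In [9], an almost optimal number of rounds is obtained on every known network, but $A$ must be an actual graph Laplacian and the solution is approximate.

In this paper, we treat general coefficients, an arbitrary connected sparsity graph of bounded degree, and an arbitrary connected communication network. For a vertex set $S$ of the sparsity graph, let $q(S)$ be the least sum of *squared* sizes of cuts that together separate $S$ from its complement. Let $S_Z$ be the set of vertices owned by a set $Z$ of agents, and let link $e$ have a budget of $c_e$ scalars. The *quadratic cut condition* is

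$$
\sum_{e\text{ leaving }Z}c_e\ \ge\ d^2q(S_Z)\qquad\text{for every set }Z\text{ of agents},\tag{1}
$$

where $d$ is the block size. We prove that (1) is sufficient for every $d$, in expectation and up to a polylogarithmic factor. For exact algorithms with smooth messages and $d\ge2$, it is necessary up to a factor $n^{2/(d-1)}\operatorname{polylog} n$. The two bounds match up to logarithms when $d\ge\log n$. They then determine the achievable link loads, the least total communication, and the number of systems that a network can solve per round. A matching lower bound for all graphs with constant $d$ is not obtained.

The lower bound has two main steps. First, although the agents never compute a determinant, their communication is at least the rank of a mixed Hessian of $\log|\det A|$. Second, every graph of bounded degree contains connected sets of polylogarithmic overlap among which $q(S)$ pairs meet both inside and outside $S$. No planarity or excluded minor is needed.

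The algorithm is multifrontal nested dissection [10, 11] on Räcke's decomposition tree [12]. Time sharing among placements of a computation tree appears in [13], and metric embeddings are used to combine two-party bounds in [14]. Multicommodity flows are used to construct intersecting connected sets in [15].

Sections 2 and 3 give the preliminaries and the model. Section 4 presents the algorithm and the lower bounds, Section 5 compares algorithms, and Section 6 concludes. The lower bounds are proved in Sections 7–9.

## 2. Preliminaries

Logarithms are to base two. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

### 2.1. Graph Theory

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and maximum degree $\Delta$. For $S\subseteq V$, let $\bar S=V\setminus S$, and let $\partial S$ be the set of edges between $S$ and $\bar S$. A set *separates* two vertices if it contains exactly one of them. The boundary weight $w(\cdot)$ of any graph with nonnegative edge weights satisfies

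$$
w(P\cap Q)+w(P\cup Q)\le w(P)+w(Q),\qquad w(P\setminus Q)+w(Q\setminus P)\le w(P)+w(Q).\tag{2}
$$

### 2.2. Laplacian Sparse Matrix

**Definition 1** ([1]). A matrix $A$ with $d\times d$ blocks $A_{ij}$, $i,j\in V$, is *Laplacian sparse* if $A_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent in $\mathcal G$.

No symmetry or sign condition is imposed. We write $A_i$ for the $i$-th block row and $x_i,b_i\in\mathbb R^d$ for the blocks of $x$ and $b$. The subvector of $x$ indexed by $S$ is $x_S$.

### 2.3. Tree Approximations

A *cluster tree* is a rooted tree whose nodes are subsets of $V$, called clusters. Its root is $V$, and its leaves are the singletons. The children of each internal cluster partition it into at least two parts. The parent of $U$ is denoted by $U^+$.

**Lemma 1** ([12]; polynomial-time construction in [16]). *There are a cluster tree $\mathcal T$ of height $h=O(\log n)$ and a number $\beta=O(\log^3n)$ with the following property. Suppose that demands between pairs of vertices are given, and that each cluster $U$ separates a total demand of at most $|\partial U|$. Then the demands can be routed fractionally in $\mathcal G$ with load at most $\beta$ on every edge.*

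We fix this tree $\mathcal T$ throughout.

**Lemma 2** ([17], with Steiner points removed by [18]). *Let $\operatorname{dist}$ be a metric on $M\ge2$ points, and let $c_{ab}\ge0$. There is an edge-weighted tree on the same points whose path metric $\varrho$ satisfies $\varrho\ge\operatorname{dist}$ and*

$$
\sum c_{ab}\,\varrho(a,b)\le O(\log M)\sum c_{ab}\operatorname{dist}(a,b).
$$

## 3. Problem Formulation

There are $M\ge2$ agents, joined by the links of a communication graph $\mathcal H$.

**Assumption 1.** *The graph $\mathcal H$ is fixed, undirected and connected. Every vertex of $\mathcal G$ is owned by one agent. Both graphs and the ownership are known in advance.*

**Assumption 2.** *The matrix $A$ is Laplacian sparse. Initially only the owner of $i$ knows $A_i$ and $b_i$, and this agent must output $x_i$.*

The basic setting of [1] is $\mathcal H=\mathcal G$. Regional centers that own many vertices, and relays that own none, are also allowed.

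An *algorithm* is a fixed finite sequence of transmissions. Each transmission sends one real number over one link. This number is a function of the sender's data and of the numbers it has received, and the outputs are functions of the same kind. The *traffic* $c_e$ is the number of transmissions over link $e$. For a set $Z$ of agents, $c(\partial Z)$ is the total traffic on the links leaving $Z$, and $S_Z$ is the set of vertices owned by $Z$.

A lower bound requires some regularity, since the digits of many real numbers can be interleaved into one.

**Definition 2.** An algorithm is *locally exact* if there is a nonempty open set of inputs $(A,b)$, with $A$ nonsingular, on which the output is $A^{-1}b$ and all transmitted numbers are $C^2$ functions of the input.

An algorithm is *residual-reducing* if its functions are semialgebraic and, for some $\theta<1$, its output $\hat x$ satisfies $\|A\hat x-b\|\le\theta\|b\|$ for every nonsingular Laplacian sparse $A$ and every $b$.

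**Remark 1.** The open set may consist of matrices arbitrarily close to the identity. Nothing is required outside it, so branching on the data is allowed there. Functions built from finitely many arithmetic operations, roots and comparisons are semialgebraic. Neither class restricts the memory of the agents.

**Definition 3.** The *quadratic cut function* is

$$
q(S)=\min_{\mathcal W}\sum_{W\in\mathcal W}|\partial W|^2,
$$

where $\mathcal W$ ranges over the families of vertex sets such that each pair $i\in S$, $j\in\bar S$ is separated by some member.

Every edge of $\partial S$ lies in some $\partial W$. Both $\{S\}$ and the family of singletons of $S$ are admissible. Hence

$$
|\partial S|\le q(S)=q(\bar S)\le\min\{|\partial S|^2,\ \Delta^2|S|\}.\tag{3}
$$

**Example 1.** If $\mathcal G$ is a tree, each edge of $\partial S$ is a cut by itself. Thus $q(S)=|\partial S|$, which can be far below both upper bounds in (3).

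Give the edge $UU^+$ of $\mathcal T$ the weight $|\partial U|^2$. Let $q_{\mathcal T}(S)$ be the least weight of a set of tree edges whose removal disconnects the leaves in $S$ from those in $\bar S$.

**Lemma 3.** *For every $S$, $q(S)\le q_{\mathcal T}(S)\le\beta^2q(S)$.*

*Proof.* The clusters just below the removed edges form an admissible family. This proves the first inequality.

For the second, take $W\subseteq V$ and give $UU^+$ the capacity $|\partial U|$. A maximum flow in $\mathcal T$ from the leaves in $W$ to the other leaves defines demands as in Lemma 1. In $\mathcal G$, all these demands cross $\partial W$, so the flow value is at most $\beta|\partial W|$. Thus $W$ is disconnected from $\bar W$ by tree edges of total capacity at most $\beta|\partial W|$. Their squared capacities sum to at most $\beta^2|\partial W|^2$. Take the union of these edge sets over an optimal family $\mathcal W$. □

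## 4. Algorithm and Communication Bounds

### 4.1. Algorithm Based on Elimination

For a cluster $U$, let $B(U)$ be the set of endpoints of the edges in $\partial U$, and let $I(U)=U\setminus B(U)$. The rows in $U$ involve only $x_{I(U)}$ and $x_{B(U)}$, and no other row involves $x_{I(U)}$. Define the convex quadratic function

$$
f_U(x_{B(U)})=\min_{x_{I(U)}}\sum_{i\in U}\|A_ix-b_i\|^2 .
$$

For an internal cluster $U$, let $J(U)$ consist of the vertices of $I(U)$ that belong to $I(W)$ for no child $W$. The variables $x_{I(W)}$ of different children can be minimized separately, so

$$
f_U(x_{B(U)})=\min_{x_{J(U)}}\sum_{W:\,W^+=U}f_W(x_{B(W)}).\tag{4}
$$

A *placement* assigns each cluster $U$ to an agent $\pi(U)$, with each leaf assigned to its owner. It also specifies a simple path in $\mathcal H$ from $\pi(U)$ to $\pi(U^+)$. The *elimination algorithm* has two passes.

1. From the leaves upward, $\pi(U)$ computes $f_U$, using (4) if $U$ is internal, and sends its coefficients to $\pi(U^+)$.
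2. From the root downward, $\pi(U)$ receives $x_{B(U)}$ and chooses the minimizer $x_{J(U)}$ of least norm in (4). It then sends $x_{B(W)}$ to $\pi(W)$ for each child $W$.

Since $B(V)$ is empty, the second pass can start at the root. By (4), it produces a minimizer of $\|Ax-b\|$ for every $A$ and $b$. The owner of $i$ learns $x_i$ because $i\in B(\{i\})$. As $|B(U)|\le2|\partial U|$, the path assigned to $U$ carries $O(d^2|\partial U|^2)$ scalars.

**Theorem 1.** *Let $d\ge1$, and suppose that $c\ge0$ satisfies (1). There is a distribution over placements, independent of $A$ and $b$, under which the expected traffic of the elimination algorithm on every link $e$ is $O(\log^6n\log M)\,c_e$. If (1) holds with $q_{\mathcal T}$ in place of $q$, the bound is $O(\log M)\,c_e$.*

*Proof.* By Lemma 3, it suffices to prove the last statement. Give the links arbitrary lengths $\ell_e>0$. We first find a placement whose traffic vector $y$ satisfies

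$$
\sum_e\ell_ey_e\le O(\log M)\sum_e\ell_ec_e.\tag{5}
$$

Apply Lemma 2 to the shortest-path metric of $\mathcal H$ and the weights $c$. Root the resulting tree $\mathcal R$ at any agent. For an edge $g$ of $\mathcal R$, let $\varrho_g$ be its length and $Z_g$ the set of agents below it. Then

$$
d^2\sum_g\varrho_g\,q_{\mathcal T}(S_{Z_g})\le\sum_g\varrho_g\,c(\partial Z_g)=\sum_{e=ab}c_e\,\varrho(a,b)\le O(\log M)\sum_e\ell_ec_e.\tag{6}
$$

Consider the sets of nodes of $\mathcal T$ whose leaves are exactly those in $S$. Their least boundary weight is $q_{\mathcal T}(S)$. By (2), the minimizers are closed under intersection. Let $\Phi(S)$ be the smallest minimizer.

If $S\subseteq S'$, the first inequality in (2) shows that $\Phi(S)\cap\Phi(S')$ is a minimizer for $S$. Hence $\Phi(S)\subseteq\Phi(S')$. If $S\cap S'=\emptyset$, the second inequality shows that $\Phi(S)\setminus\Phi(S')$ is a minimizer for $S$. Hence $\Phi(S)\cap\Phi(S')=\emptyset$.

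It follows that, for each cluster $U$, the edges $g$ with $U\in\Phi(S_{Z_g})$ form a possibly empty path descending from the root of $\mathcal R$. Let $\pi(U)$ be its lower end. Then $\pi(U)\in Z_g$ if and only if $U\in\Phi(S_{Z_g})$. In particular, leaves are assigned to their owners, and

$$
\sum_{U\ne V}|\partial U|^2\varrho(\pi(U),\pi(U^+))=\sum_g\varrho_g\,q_{\mathcal T}(S_{Z_g}).
$$

Use shortest paths in $\mathcal H$. As $\varrho$ dominates their lengths, (6) gives (5).

There are finitely many placements, so by continuity (5) can be met for every $\ell\ge0$. Suppose that no convex combination of their traffic vectors were at most $O(\log M)c$ coordinatewise, with the constant of (5). A separating hyperplane would then give an $\ell\ge0$ for which every placement violates (5), a contradiction. □

**Remark 2.** For given link prices $\ell_e$, the cheapest placement is found in polynomial time by dynamic programming on $\mathcal T$. No randomization is needed to minimize a total price.

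**Remark 3.** Theorem 1 also holds for consistent systems over any field. Replace $f_U$ by the affine space of those $x_{B(U)}$ that extend to a solution of the rows in $U$. This space is described by at most $d|B(U)|$ equations, and (4) becomes an intersection followed by a projection.

### 4.2. Lower Bounds

For $d\ge2$ and a sufficiently large absolute constant $C_0$, let

$$
\Lambda_d=C_0\,\Delta^2\,n^{2/(d-1)}\log^7n .
$$

The factor $n^{2/(d-1)}$ is at most $16$ when $d\ge\log n$.

**Theorem 2.** *Let $d\ge2$. The traffic of every locally exact algorithm satisfies, for every set $Z$ of agents,*

$$
c(\partial Z)\ \ge\ \frac{d^2q_{\mathcal T}(S_Z)}{\Lambda_d}\ \ge\ \frac{d^2q(S_Z)}{\Lambda_d}.\tag{7}
$$

*If the algorithm solves $K$ systems jointly, and is locally exact on an open set of $K$-tuples of inputs, both bounds are multiplied by $K$.*

Giving up exactness does not help if the guarantee is to be independent of the conditioning.

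**Theorem 3.** *Let $d\ge3$. Every residual-reducing algorithm satisfies (7) with $d$ replaced by $d-1$.*

The same cut function governs algorithms that send bits, for which no regularity is needed.

**Theorem 4.** *Let $p$ be prime and $d\ge C_1\Delta\log^4n$, where $C_1$ is an absolute constant. Consider an algorithm with shared randomness and a fixed schedule that sends $c_e$ bits over link $e$. If it solves each nonsingular Laplacian sparse system over $\mathbb F_p$ with probability at least $2/3$, then for every $Z$,*

$$
c(\partial Z)=\Omega\!\left(\frac{d^2q(S_Z)\log p}{\Delta^2\log^9n}\right).
$$

### 4.3. Optimality and Throughput

**Corollary 1.** *Let $d\ge2$, and let $c$ be the traffic of any locally exact algorithm. Under some distribution over placements, the elimination algorithm has expected traffic $O(\Lambda_d\log M)\,c_e$ on every link $e$. For any link prices, its cheapest placement costs at most $O(\Lambda_d\log M)$ times as much as any locally exact algorithm.*

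*Proof.* By Theorem 2, the last statement of Theorem 1 applies to $\Lambda_dc$. The cheapest placement costs no more than the average one. □

Suppose now that at least two agents own vertices, and that link $e$ can carry an integer number $c_e\ge1$ of scalars per round. Let

$$
\lambda=\min_{Z:\ q(S_Z)>0}\frac{c(\partial Z)}{d^2q(S_Z)}.
$$

**Corollary 2.** *Any $K$ systems can be solved in $O(K\lambda^{-1}\log^7n\log M)+R_0$ rounds, where $R_0$ does not depend on $K$ or the inputs. For $d\ge2$, every locally exact algorithm for $K$ systems needs at least $K/(\lambda\Lambda_d)$ rounds.*

*Proof.* In $R$ rounds, link $e$ carries at most $Rc_e$ scalars. Theorem 2 gives the lower bound.

For the upper bound, apply Theorem 1 to $c/\lambda$, and divide the systems among the placements in proportion to their probabilities. Rounding adds traffic bounded independently of $K$. Run the two passes level by level, in $2h$ stages. Each stage routes packets along given simple paths, where link $e$ counts as $c_e$ parallel edges. By [19], this takes $O(\text{largest edge load}+\text{longest path})$ rounds. □

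## 5. Algorithm Comparison

Let $\mathcal H=\mathcal G$ have bounded degree, with each agent owning its own vertex. Define

$$
\tau(\mathcal G)=\max_{\emptyset\ne S\ne V}\frac{q(S)}{|\partial S|}.
$$

The uniform budget $c_e=d^2\tau(\mathcal G)$ satisfies (1). Taking the geometric mean of the upper bounds in (3) gives $\tau(\mathcal G)\le\Delta\sqrt n$.

**Table 1: Scalars sent over each link**

| Algorithm | Traffic | Result |
|---|---|---|
| Full-state exchange [2] | $\Theta(nd)$ per iteration | Convergence at a rate depending on $A$ |
| Gradient or approximated Newton [1] | $O(d)$ per iteration | Convergence at a rate depending on $A$ |
| Conjugate gradients on the normal equations | $O(nd^2)$ in total | Exact |
| Theorem 1 | $O(d^2\tau(\mathcal G)\log^7n)$ in total, in expectation | Exact |

For fixed $d$, including $d=1$, the expected traffic of a complete solution is thus $O(\sqrt n\log^7n)$ per link on every such network. This is asymptotically less than one iteration of full-state exchange. Example 2 below shows that the exponent $1/2$ cannot be improved, already for $d=2$.

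By Example 1, $\tau=1$ on trees. If $|\partial S|\ge\phi|S|$ whenever $|S|\le n/2$, then (3) gives $\tau\le\Delta^2/\phi$. Expanders therefore have $\tau=O(1)$, although their treewidth is linear in $n$.

A grid of fixed dimension $D\ge2$ and even side $k$ has $\tau=\Theta(k)$, with constants depending on $D$. Indeed, the grid isoperimetric inequality gives $|\partial W|=\Omega(|W|^{1-1/D})$ for $|W|\le n/2$. Together with (3), it yields $\tau=O(k)$. Conversely, let $S$ be a half of the grid, so $|\partial S|=n/k$. In an admissible family, replace each member by its complement if that is smaller. The members must then cover $S$ or $\bar S$, and each satisfies $|\partial W|^2=\Omega(|W|)$. Hence $q(S)=\Omega(n)$.

**Remark 4.** The algorithms in [1] need less memory, less computation and no global knowledge of the topology. They can also communicate less when $A$ is well conditioned and moderate accuracy suffices. Theorems 2 and 3 do not cover that case.

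## 6. Conclusions

For sparsity graphs of bounded degree and blocks of at least logarithmic size, the quadratic cut condition characterizes the expected link traffic of locally exact solvers on every known network, up to polylogarithmic factors. One elimination tree, determined by the sparsity graph alone, serves all communication networks. Only its placement changes.

Two questions remain open. The first is whether the factor $n^{2/(d-1)}$ can be removed and the lower bound extended to $d=1$. The second is the optimal number of rounds for a single system on an arbitrary graph. One placement may load a link far above its expectation, so Corollary 2 determines only the long-run rate.

## 7. Proof of Theorem 2

Fix $Z$, and let $S=S_Z$. We may assume that $\emptyset\ne S\ne V$. Regard $Z$ and its complement as two parties. Write the input as $z=(u,v)\in\mathcal U\oplus\mathcal V$, where $u$ contains the rows of $(A,b)$ in $S$ and $v$ contains the others. Let $x(z)=A^{-1}b$.

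Let $X$ and $Y$ range over the block diagonal matrices supported on $S$ and on $\bar S$, respectively. Consider the bilinear form

$$
H_A(X,Y)=\operatorname{tr}(XA^{-1}YA^{-1}),
$$

which is the negative of a mixed Hessian of $\log|\det A|$. Let $\rho_d(S)$ be its largest rank over all nonsingular Laplacian sparse $A$. Its minors are rational functions of $A$, so this rank is attained on a dense open set. We show that $c(\partial Z)\ge\rho_d(S)$, and then bound $\rho_d(S)$ from below.

### 7.1. Communication and Rank

The following definition records the input directions that the messages have not yet revealed.

**Definition 4.** A *chain of length $m$ for a map $\hat x$* on an open set of inputs consists of subspaces $T_t(z)\subseteq\mathcal U$ and $T'_t(z)\subseteq\mathcal V$, $0\le t\le m$, with $C^1$ orthogonal projectors $P_t$ and $P'_t$, such that:

- **C1)** $T_0=\mathcal U$ and $T'_0=\mathcal V$. At each step, one of the two spaces is unchanged, and the other is replaced by a subspace of codimension at most one in it.
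- **C2)** The derivative of $P_t$ along each vector of $T'_t$ is zero, and so is that of $P'_t$ along each vector of $T_t$.
- **C3)** The derivative of $\hat x_S$ vanishes on $T'_m$, and that of $\hat x_{\bar S}$ vanishes on $T_m$.

**Lemma 4.** *Let $\mu_1,\dots,\mu_m$ be the numbers sent between the parties, and let $\hat x$ be the output. Suppose that these are $C^2$ on an open box, and that the partial Jacobians $\partial_u\mu_{\le t}$ and $\partial_v\mu_{\le t}$ have constant ranks there. Then their kernels $T_t$ and $T'_t$ form a chain for $\hat x$.*

*Proof.* Constant rank makes the projectors $C^1$. Suppose that $(u,v)$ and $(u',v')$ produce the same first $t$ messages. Each message is determined by its sender's input and the earlier messages. By induction, $(u,v')$ produces the same messages too. Thus every level set of $\mu_{\le t}$ in the box is a product $L\times L'$.

By the constant rank theorem, at a point $(u,v)$ of this set, $T_t$ is the tangent space of $L$ at $u$ and $T'_t$ is that of $L'$ at $v$. In particular, $T_t$ is constant on $\{u\}\times L'$. This and the symmetric statement give C2.

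If the first party sends $\mu_{t+1}$, then $\mu_{t+1}$ is constant on $\{u\}\times L'$. Hence $T'_{t+1}=T'_t$, while $T_t$ acquires one more linear constraint. The other case is symmetric, which gives C1. For $t=m$, the output $\hat x_S$ is constant on $\{u\}\times L'$, and $\hat x_{\bar S}$ is constant on $L\times\{v\}$. This gives C3. □

**Lemma 5.** *If $x(z)=A^{-1}b$ has a chain of length $m$ on a nonempty open set, then $m\ge\rho_d(S)$.*

*Proof.* Define the linear map $r_z(\dot A,\dot b)=\dot b-\dot A\,x(z)$. The derivative of $x$ at $z$ is $A^{-1}r_z$. Shrink the open set so that all maps $r_zP_t$ and $r_zP'_t$ have constant rank. Fix a point $z$ in it where $H_A$ has rank $\rho_d(S)$. Put $R_t=r_zT_t$ and $R'_t=r_zT'_t$.

Call $X$ *hidden* if $(X,Xx)\in T_m$, and call $Y$ hidden if $(Y,Yx)\in T'_m$. By C1, the hidden matrices form two subspaces whose codimensions sum to at most $m$. It suffices to show that $H_A(X,Y)=0$ for all hidden $X$ and $Y$, since $H_A$ then has rank at most $m$.

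We use the following fact. If a $C^1$ matrix function $F$ has constant rank and $F(z)\xi=0$, then $(\partial_\eta F)\xi$ lies in the range of $F(z)$ for each direction $\eta$. To see this, extend $\xi$ to a $C^1$ section of the kernel and differentiate.

Apply the fact to $F=r_zP_t$, the fixed vector $\xi=(X,Xx)$, and $\eta\in T'_t$. Here $\xi\in T_t$ and $r_z\xi=0$. By C2,

$$
(\partial_\eta F)\xi=(\partial_\eta r_z)\xi=-X\,\partial_\eta x=-XA^{-1}r_z\eta .
$$

Together with the symmetric argument, this yields

$$
XA^{-1}R'_t\subseteq R_t,\qquad YA^{-1}R_t\subseteq R'_t\qquad(0\le t\le m).\tag{8}
$$

Let $N=XA^{-1}YA^{-1}$ and $t<m$. If $T'_{t+1}=T'_t$, then (8) gives

$$
NR_t\subseteq XA^{-1}R'_t=XA^{-1}R'_{t+1}\subseteq R_{t+1}.
$$

Otherwise $T_{t+1}=T_t$, and $NR_t\subseteq R_t=R_{t+1}$.

By C3, the vectors in $A^{-1}R'_m$ vanish on $S$. Thus $XA^{-1}R'_m=0$, and (8) gives $NR_m=0$. Finally, $R_0$ contains all vectors supported on $S$, because $\dot b_S$ is free. It therefore contains the range of $N$. Hence $N^{m+2}=0$, and $H_A(X,Y)=\operatorname{tr}N=0$. □

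### 7.2. Rank and Quadratic Cuts

A *wire* is a vertex set that induces a connected subgraph of $\mathcal G$. Families of wires may contain repetitions. The *overlap* of a family is the largest number of its wires through one vertex. Two wires of the family form a *double crossing* if their intersection meets both $S$ and $\bar S$.

**Lemma 6.** *If a family of overlap at most $d$ has $F$ double crossings, then $\rho_d(S)\ge2F$.*

*Proof.* For each wire $\alpha$ and each $i\in\alpha$, reserve a separate coordinate $(i,\alpha)$ of $x_i$. Form a graph on the $nd$ coordinates by joining $(i,\alpha)$ to $(j,\alpha)$ whenever $i,j\in\alpha$ are adjacent. Let $\mathcal L$ be its positive semidefinite Laplacian.

The matrix $A=I+s\mathcal L$ is Laplacian sparse. As $s\to\infty$, its inverse tends to the orthogonal projector $\Pi$ onto $\ker\mathcal L$. The entry of $\Pi$ at $((i,\alpha),(j,\gamma))$ is $1/|\alpha|$ if $\alpha$ and $\gamma$ are the same member of the family, and zero otherwise.

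For each ordered double crossing $(\alpha,\gamma)$, choose $i\in S$ and $j\in\bar S$ in $\alpha\cap\gamma$. Put

$$
X_{\alpha\gamma}=e_{(i,\alpha)}e_{(i,\gamma)}^T,\qquad Y_{\alpha\gamma}=e_{(j,\gamma)}e_{(j,\alpha)}^T .
$$

Then $\operatorname{tr}(X_{\alpha\gamma}\Pi Y_{\alpha'\gamma'}\Pi)$ is nonzero exactly when $(\alpha,\gamma)=(\alpha',\gamma')$. A $2F\times2F$ submatrix of $H_A$ thus tends to a nonsingular diagonal matrix, and it is nonsingular for large $s$. □

**Example 2.** Let $\mathcal H=\mathcal G$ be the $2k\times2k$ grid, let $d=2$, and let $S$ be the left half. Take the lowest $k$ rows as wires. Add $k$ disjoint arches, the $j$-th of which goes up column $j$, along row $2k+1-j$, and down column $2k+1-j$. The overlap is two, and there are $k^2$ double crossings. By Lemmas 4–6, a locally exact algorithm sends at least $2k^2$ scalars over the $2k$ middle links. Their average traffic is at least $\sqrt n/2$.

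The next lemma supplies such a family in every graph and for every $S$.

**Lemma 7.** *There is an integer $\omega=O(\Delta\log^{7/2}n)$ such that, for every $S$, some family of overlap at most $\omega$ has at least $q_{\mathcal T}(S)$ double crossings.*

*Proof.* Give $UU^+$ the capacity $|\partial U|^2$. Take an integral maximum flow in $\mathcal T$ from the leaves in $S$ to those in $\bar S$. Decompose it into $q_{\mathcal T}(S)$ unit paths, so that each tree edge is used in only one direction. Group the paths by their highest node $a$, and let $F_a$ be the size of group $a$.

Order $V$ so that every cluster is an interval. List the starting leaves of group $a$ in this order, with multiplicity, as $i_{a,0},\dots,i_{a,F_a-1}$. Independently list its ending leaves in this order as $j_{a,0},\dots,j_{a,F_a-1}$.

Let $U$ lie strictly below $a$. A path of group $a$ with an end in $U$ uses the edge $UU^+$. Hence $U$ contains only starting leaves or only ending leaves of the group. Their indices form an interval of some length $s_a(U)$. The capacity of $UU^+$ gives

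$$
\sum_{a\text{ strictly above }U}s_a(U)\le|\partial U|^2.\tag{9}
$$

We arrange each group in the plane by Morton order. Let $\operatorname{row}(t)$ and $\operatorname{col}(t)$ be the integers formed by the binary digits of $t$ in the even and in the odd positions. The pair $(\operatorname{row}(t),\operatorname{col}(t))$ determines $t$. For each group $a$ and each value $r$ that occurs, form the *terminal set*

$$
\{i_{a,t},\,j_{a,t}:\ \operatorname{row}(t)=r\}.
$$

Form terminal sets from $\operatorname{col}$ in the same way.

An interval of $s\ge1$ integers lies within two aligned blocks of length $4^k$, where $s\le4^k<4s$. On each block, $\operatorname{row}$ and $\operatorname{col}$ take $2^k<2\sqrt s$ values each. The interval therefore contributes to at most $8\sqrt s$ terminal sets.

A terminal set of group $a$ lies in the cluster $a$. It can meet both $U$ and $\bar U$ only if $a$ is strictly above $U$. By (9) and the Cauchy–Schwarz inequality, the number of terminal sets meeting both is at most

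$$
8\sum_{a\text{ strictly above }U}\sqrt{s_a(U)}\le8\sqrt h\,|\partial U| .
$$

Within each terminal set, place a unit demand between consecutive vertices in the order of $V$. Since $U$ is an interval, it separates at most two demands of each set. It thus separates at most $16\sqrt h\,|\partial U|$ demands in total. By Lemma 1, all demands can be routed fractionally with load at most $16\beta\sqrt h$.

Choose one path for each demand independently according to its flow, as in [20]. Chernoff's inequality and a union bound over the edges give a choice with load $O(\beta\sqrt h+\log n)$. The paths of each terminal set form a wire containing that set. Each terminal set has at least two vertices, so every vertex of a wire is incident to an edge of one of its paths. The overlap is therefore $O(\Delta(\beta\sqrt h+\log n))$.

Finally, the row wire and the column wire of $(a,t)$ both contain $i_{a,t}\in S$ and $j_{a,t}\in\bar S$. Different pairs $(a,t)$ give different pairs of wires. There are $\sum_aF_a=q_{\mathcal T}(S)$ of them. □

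**Lemma 8.** *For $d\ge2$, $\rho_d(S)\ge d^2q_{\mathcal T}(S)/\Lambda_d$.*

*Proof.* Start with the family in Lemma 7. If $d\ge\omega$, repeat every wire $\lfloor d/\omega\rfloor$ times. The overlap is at most $d$, and there are at least $d^2q_{\mathcal T}(S)/(4\omega^2)$ double crossings.

If $d<\omega$, keep each wire independently with probability

$$
\sigma=\frac{d-1}{e\,\omega\,(2n)^{1/(d-1)}} .
$$

Condition on keeping the two wires of a given double crossing. The overlap exceeds $d$ only if some vertex lies in at least $d-1$ other kept wires. This has probability at most

$$
n\binom{\omega}{d-1}\sigma^{d-1}\le n\left(\frac{e\omega\sigma}{d-1}\right)^{d-1}=\frac12 .
$$

Thus, with probability at least $\sigma^2/2$, the crossing is kept and the overlap is at most $d$. Some outcome therefore has overlap at most $d$ and at least $\sigma^2q_{\mathcal T}(S)/2$ double crossings. In both cases, Lemma 6 gives the claim. □

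*Proof of Theorem 2.* Shrink the open set in Definition 2 to a box on which the Jacobians in Lemma 4 have constant ranks. Lemmas 4, 5 and 8 give $c(\partial Z)\ge\rho_d(S)\ge d^2q_{\mathcal T}(S)/\Lambda_d$. Lemma 3 completes (7).

For $K$ systems, apply Lemmas 4 and 5 to the disjoint union of $K$ copies of $\mathcal G$. Neither lemma uses connectivity. The bilinear form is a direct sum with independent coefficients, so its largest rank is $K\rho_d(S)$. □

## 8. Proof of Theorem 3

We obtain a chain for the exact solution as a limit. We use standard facts on semialgebraic functions [21]: cell decomposition, $C^k$ smoothness on a dense open set, and eventual monotonicity in one variable.

**Lemma 9.** *Let $f(z,\varepsilon)$ be bounded, semialgebraic and $C^1$ on $Q\times(0,\varepsilon_0)$, where $Q$ is a bounded open box. After shrinking $Q$ and $\varepsilon_0$, its first derivatives in $z$ are bounded.*

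*Proof.* Treat one derivative $g=\partial f/\partial z_j$ at a time. For each $z$, the function $g(z,\cdot)$ has a constant sign near zero and a limit in $[-\infty,\infty]$. The relatively closed sets

$$
\{z:\ \pm g(z,\varepsilon)\ge0\text{ for all }\varepsilon<1/k\},
$$

over both signs and all large integers $k$, cover $Q$. By Baire's theorem, one of them contains a box.

Integration in $z_j$ shows that the integral of $|g(\cdot,\varepsilon)|$ over this box is bounded for small $\varepsilon$. By Fatou's lemma, the limit of $g$ is finite almost everywhere there. The set where it is finite is semialgebraic, so it contains a box. Apply Baire's theorem on that box to the sets $\{z:|g(z,\varepsilon)|\le k\text{ for all }\varepsilon<1/k\}$. □

*Proof of Theorem 3.* Let $z=(A,b)$ be a nonsingular input of block size $d-1$. Fix a spanning tree of $\mathcal G$ rooted at vertex $1$, and let $i^+$ be the parent of $i$. For $\varepsilon>0$, consider the equations

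$$
s_1=1,\qquad \frac{s_i-s_{i^+}}{\varepsilon}=0\ \ (i\ne1),\qquad \frac{A_iy-b_is_i}{\varepsilon}=0\ \ (i\in V)
$$

in the unknowns $(y_i,s_i)\in\mathbb R^{d-1}\times\mathbb R$. This system is nonsingular and Laplacian sparse with block size $d$. Each owner can form its rows, and the right-hand side has norm one.

Run the given algorithm on it. The output satisfies $|s_1-1|\le\theta$, $s_i=s_1+O(\varepsilon)$ and $y=s_1A^{-1}b+O(\varepsilon)$, with constants uniform on compact sets of nonsingular inputs. Let the owner of $i$ output $\hat x_i=y_i/s_i$, or zero if $s_i=0$. This gives a semialgebraic family of algorithms with unchanged traffic, and $\hat x(z,\varepsilon)\to x(z)$ locally uniformly as $\varepsilon\to0$.

Fix $Z$, and let $m=c(\partial Z)$. On a dense open semialgebraic set of pairs $(z,\varepsilon)$, the messages and outputs are $C^3$ and the Jacobians in Lemma 4 have locally constant ranks. By cell decomposition, with $\varepsilon$ as the last coordinate, this set contains a product $Q\times(0,\varepsilon_0)$ with $Q$ an open box. Lemma 4 gives a chain of length $m$ for each $\hat x(\cdot,\varepsilon)$.

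The projectors of these chains are bounded, semialgebraic and $C^2$. After shrinking the product, the same is true of $\hat x$. Apply Lemma 9 to their entries and then to the first derivatives of those entries. On a smaller box, all derivatives in $z$ up to order two are bounded uniformly for small $\varepsilon$.

By the Arzelà–Ascoli theorem, the projectors and outputs converge in $C^1$ along some sequence $\varepsilon\to0$. The ranks of projectors and the conditions C1–C3 are preserved in this limit. Hence $x(z)$ has a chain of length $m$. Lemmas 5 and 8, with block size $d-1$, and Lemma 3 finish the proof. □

## 9. Proof of Theorem 4

We embed independent dense systems, and then use a product of the Fourier witnesses of Sun and Wang [6].

*Proof of Theorem 4.* Fix $Z$ with $\emptyset\ne S=S_Z\ne V$, and let $m=c(\partial Z)$. Choose $C_1$ so that $g=\lfloor d/\omega\rfloor\ge16$.

In each nonempty group $a$ of Lemma 7, keep the wires of the first $4^j$ indices, where $4^j\le F_a<4^{j+1}$. Repeat each wire $g$ times. The group now has $k_a=g2^j\ge16$ row wires and $k_a$ column wires, and each of its row wires doubly crosses each of its column wires. The total overlap is at most $d$. There are $J\le n$ groups, and

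$$
\sum_ak_a^2\ge g^2q(S)/4.\tag{10}
$$

Suppose that the first party holds $X_a\in\mathbb F_p^{k_a\times k_a}$ and $b_a\in\mathbb F_p^{k_a}$, and that the second holds $Y_a\in\mathbb F_p^{k_a\times k_a}$. We encode the systems $(X_a+Y_a)y_a=b_a$. In each group, choose one crossing vertex on each side for every row–column pair. Give the $r$-th row wire and the $r$-th column wire spanning trees with a common root in $S$. Each wire has one unknown and one equation at each of its vertices:

- On a column wire, each nonroot unknown equals that of its parent.
- On row wire $r$, each unknown equals the sum of those of its children and of the local terms. At the chosen crossing with column wire $s$ in $S$, the local term is $(X_a)_{rs}$ times the column unknown there. At the chosen crossing in $\bar S$, the coefficient is $(Y_a)_{rs}$.
- The remaining equation, at the root of column wire $r$, sets the root unknown of row wire $r$ to $(b_a)_r$.

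Unused coordinates are set to zero. This system is Laplacian sparse, and each party can form its own rows. It is nonsingular exactly when all $X_a+Y_a$ are, and its solution reveals every $y_a$ to both parties. Taking $X_a+Y_a=I$ transmits all the vectors $b_a$. Hence $m=\Omega(\sum_ak_a\log p)$.

We now test for nonsingularity. Draw $t=\lceil\log n\rceil+8$ independent uniform public tuples $(b_a)$. Run the solver $O(\log t)$ times on each tuple, and check each proposed solution exactly by exchanging $y_a$ and $Y_ay_a$. A check costs $O(m)$ bits. Accept if every tuple receives a verified solution.

The test uses $m'=O(mt\log t)$ bits. If all $X_a+Y_a$ are nonsingular, it accepts with probability at least $2/3$. If their coranks are $\kappa_a$, it accepts with probability at most $p^{-t\sum\kappa_a}$.

Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. For a $k\times k$ matrix $Q$ of corank $\kappa$, the Fourier transform of the nonsingular matrices is given by [6, 7]

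$$
\psi_k(Q):=(-1)^kp^{-\binom k2}\sum_{\det\Xi\ne0}\chi(\operatorname{tr}\Xi^TQ)=(-1)^\kappa\prod_{i=1}^{\kappa}(p^i-1).
$$

Put $\Psi=\prod_a\psi_{k_a}(X_a+Y_a)$, and take all the matrices uniformly at random. Each Fourier coefficient of $\Psi$ has modulus at most $p^{-\sum_a\binom{k_a}2}$. By Parseval's identity and the Cauchy–Schwarz inequality, the same bound holds for $|\mathbb E[\Psi\,1_{\mathcal X}(X)1_{\mathcal Y}(Y)]|$, for any sets $\mathcal X,\mathcal Y$. For fixed randomness, the accepted inputs form at most $2^{m'}$ disjoint rectangles $\mathcal X\times\mathcal Y$. Hence

$$
\mathbb E[\Psi\,1_{\rm accept}]\le2^{m'}p^{-\sum_a\binom{k_a}2}.\tag{11}
$$

A uniform $k_a\times k_a$ matrix is nonsingular with probability $\gamma_a\ge1/4$, and then $\psi_{k_a}=1$. A union bound over possible kernels shows that it has corank $\kappa$ with probability at most $4p^{-\kappa^2}$. Also $|\psi_{k_a}|\le p^{\kappa^2}$. Consequently,

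$$
\mathbb E\big[|\psi_{k_a}|\,p^{-t\kappa}\,1_{\kappa\ge1}\big]\le8\cdot2^{-t}\le32\cdot2^{-t}\gamma_a .
$$

By independence of the groups,

$$
\mathbb E[\Psi\,1_{\rm accept}]\ge\Big(\prod_a\gamma_a\Big)\Big(\frac23-\big((1+32\cdot2^{-t})^J-1\big)\Big)\ge\frac{4^{-J}}3 .\tag{12}
$$

Since $k_a\ge16$, (11) and (12) give $m'\ge\frac14\sum_ak_a^2\log p$. The theorem follows from (10), $g\ge d/(2\omega)$ and $t\log t=O(\log^2n)$. □
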